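# Passive Learning of ω-Regular Languages, with and without Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regular languages of finite words, over a finite alphabet or an infinite data domain, can be identified in the limit in polynomial time from samples of polynomial size. We study the same question for infinite words, with ultimately periodic words as examples.

We give a polynomial-time passive learner for deterministic parity register automata with the last appearance record policy. A language recognized with $n$ states and $k$ registers over a label set $\Sigma$ has a characteristic sample of size $(n|\Sigma|2^k)^{O(1)}$. The exponential in $k$ is unavoidable, even for co-Büchi acceptance and learners with unlimited time. Over finite alphabets, we obtain that deterministic parity automata, with any number of priorities, are identifiable in the limit in polynomial time and data. This answers a question left open by Bohn and Löding. The learners are deterministic and need no complexity assumption. We prove that small characteristic samples exist, and do not claim that they can be computed efficiently.

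**Keywords and phrases** Passive learning, parity automata, register automata, characteristic samples

## 1 Introduction

A passive learner receives finitely many words labelled as positive or negative, and returns an automaton. It identifies a class *in polynomial time and data* [15, 13] if it runs in polynomial time and each language of the class has a *characteristic sample* of polynomial size. This is a sample that forces a correct answer, whatever correctly labelled words are added to it. DFA are identifiable in this sense [15, 21].

Balachander, Filiot and Gentilini [3] extended this result to the deterministic register automata (DRA) of Benedikt, Ley and Puppis [5]. These read finite words over an infinite data domain, and store distinct data in the order of their last appearance. The motivation of [3] is the synthesis of data-processing reactive systems from specifications and examples, in the style of [4]. The behaviours of such systems are infinite words, so it is natural to ask what remains of polynomial identification in that setting.

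**Register automata on infinite words.** The proof in [3] rests on two facts. Residuals determine both the states and the data to be stored, and inequivalent configurations are separated by a word of polynomial length. Both facts fail on infinite words. The language "two consecutive data are equal infinitely often" has a single residual, yet it needs a register. We also show that shortest separating words can be exponentially long.

**Passive learning of ω-languages.** The first obstacle is already present without data. Polynomial identification is known for deterministic ω-automata that have one state per residual [2, 8]. Bohn and Löding gave polynomial-time learners for all deterministic Büchi automata [9] and all deterministic parity automata (DPA) [10]. Their bounds on characteristic samples are exponential in general, and they note in [10] that no learner was known to achieve polynomial time and data for all ω-regular languages.

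Löding and Walukiewicz [19] later obtained polynomial time and data for history-deterministic co-Büchi automata, which recognize a strict subclass. Families of DFA can also be learned [7], but the canonical families can be exponentially larger than a DPA. To our knowledge, the question for DPA has remained open.

**Contributions.** We prove three results.

1. DPA are identifiable in the limit in polynomial time and data (Theorem 16). The learner always returns a DPA consistent with its input. On a characteristic sample, it returns one with the least possible number of states.
2. Deterministic parity register automata, with the storage policy of [5, 3], are identifiable in polynomial time from samples of size $(n|\Sigma|2^k)^{O(1)}$ (Theorem 18). When the number of registers of the targets is bounded by a constant, the output can also be made consistent with samples that are not characteristic.
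3. With two labels, every learner needs samples of size $2^{\Omega(k)}$ for some co-Büchi automata with $k$ registers and $O(k)$ states (Theorem 20). The construction also proves the conjecture of [3, footnote 4] that intersecting two DRA requires an exponential blow-up.

Section 3 shows that a sample can answer certain existential queries. Section 4 uses these queries to learn a forest of strongly connected graphs that determines the target language. The main difficulty is to decide whether a finite path can be closed into an accepting (or rejecting) loop, because no single example shows that it cannot. Our key step, Lemma 10, finds polynomially many closing paths that suffice for all the paths that we need to test. Each node of the forest is processed with the same length bounds, so the examples do not grow with the depth.

Section 5 obtains a deterministic automaton and lifts the result to data. In this last step, the characteristic sample contains the code of an automaton, spelled as a prefix of an example. Additional examples may spell codes of wrong automata that agree with the whole sample. The forest allows the learner to reject all of them. Section 6 proves the lower bound.

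**Origin of the techniques.** Simulating queries by a sample is an idea of Goldman and Mathias [16]. We claim no novelty for the forest as an object. It is a minimized form of the alternating cycle decomposition [11], and is closely related to safe components [1], natural colours [14] and layered automata [12]. Recovering a component from a synchronizing word is the construction of the Fischer cover [18], and a similar idea underlies [19]. Our contribution is to find this structure from short examples, at every depth.

## 2 Preliminaries

**Lassos and parity automata.** We write $[m]=\{1,\dots,m\}$. A *lasso* is a word $uv^\omega$, given by a pair $(u,v)$ with $v\neq\epsilon$. Its size is $|u|+|v|$. Equality of two lassos as infinite words is decidable in polynomial time.

A DPA over a finite alphabet $\Gamma$ is a complete deterministic transition system with an initial state and a *priority* in $\mathbb N$ on each transition. It accepts a word if the least priority seen infinitely often is even. With $n$ states, we may assume that the priorities are at most $n|\Gamma|$. We assume $|\Gamma|\ge2$, as the unary case is trivial. The following fact is standard.

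▶ **Proposition 1.** *Equivalence of DPA is decidable in polynomial time. Inequivalent DPA with $n$ and $n'$ states differ on a lasso of size at most $3nn'$.*

**Proof.** The automata differ iff their product has a reachable strongly connected set of transitions on which the two least priorities have different parities. For each pair of priorities, this can be tested by computing strongly connected components. Such a set contains a closed path of length at most $2nn'$ through transitions attaining the two minima. This path is reachable in fewer than $nn'$ steps. ◀

**Register automata.** Let $\mathcal D=\{1,2,\dots\}$ be the data domain and $\Sigma$ a finite set of labels. We add labels and a parity condition to the model of [5, 3].

▶ **Definition 2.** A *deterministic parity register automaton* (DPRA) with $k$ registers has a finite set $Q$ of states, an initial state $q_0$, and a map $\lambda:Q\to\{0,\dots,k\}$ with $\lambda(q_0)=0$. For each $q\in Q$, $\sigma\in\Sigma$ and $i\in\{0,\dots,\lambda(q)\}$, it has one transition. This transition specifies a priority, a target $q'$ and a set $E\subseteq[\lambda(q)+1]$, such that $i\in E$ if $i>0$, and $\lambda(q')=\lambda(q)+1-|E|$.

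A configuration is a pair $(q,\alpha)$, where the *memory* $\alpha\in\mathcal D^{\lambda(q)}$ has no repetition. On reading $(\sigma,d)$, let $i$ be the position of $d$ in $\alpha$, or $0$ if $d$ is absent. The automaton takes the transition for $(q,\sigma,i)$, and its new memory is $\alpha d$ with the positions in $E$ deleted. Runs start in $(q_0,\epsilon)$, and acceptance is as for DPA. A *co-Büchi* automaton uses only the priorities 1 and 2.

A DRA has the same storage mechanism, but it reads finite words without labels, has final states, and may lack some transitions.

▶ **Example 3.** Consider the DPRA that stores only the last datum read. It emits priority 0 when the next datum is the same, and priority 1 otherwise. It accepts the words in which two consecutive data are equal infinitely often. All residuals of this language coincide.

**Samples.** A *sample* $S=(I^+,I^-)$ consists of two finite sets of lassos. Its size $\|S\|$ is the length of its description. It is *$L$-consistent* if $I^+\subseteq L$ and $I^-\cap L=\varnothing$. We only consider samples in which no positive word equals a negative one, up to a permutation of $\mathcal D$ in the case of data words. A *learner* receives a sample and the finite alphabet or label set, and returns an automaton.

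▶ **Definition 4.** An $L$-consistent sample $S_L$ is *characteristic* for $L$ and a learner if the learner returns the same automaton on all $L$-consistent samples containing $S_L$, and this automaton recognizes $L$.

When our learners find no better answer, they use the following construction, proved in Appendix A.

▶ **Proposition 5.** *Given a sample, one can compute a consistent DPA (for data words, a consistent DPRA) in polynomial time.*

## 3 Warm Up: From Witness Queries to Characteristic Samples

It is convenient to describe our learners as deterministic algorithms that ask two kinds of queries about a language $L\subseteq\Gamma^\omega$.

- A *membership query* asks whether a lasso belongs to $L$.
- A *witness query* consists of a bound $t$ and a deterministic test. The test takes two words of length at most $t$, may ask membership queries, and stops within $t$ steps. The reply is the least pair that passes the test, or "none". Pairs are compared length-lexicographically on their first and then their second component.

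The *cost* of a run is its number of steps, where a witness query counts for $t$ additional steps.

Given a sample $S$, we *simulate* such an algorithm as follows. A membership query is answered by looking up the word in $S$, and the simulation aborts if the word is absent. For a witness query, we run the test on all pairs of prefixes of length at most $t$ of words of $S$. We discard a pair if its test asks about a word absent from $S$. We reply with the least remaining pair that passes, or "none". Simulating a run up to cost $T$ takes time polynomial in $T$ and $\|S\|$.

▶ **Lemma 6.** *For every $L$ and $T$, there is an $L$-consistent sample of size polynomial in $T$ such that, on every $L$-consistent sample containing it, the simulation coincides with the true run up to cost $T$.*

**Proof.** Fix a letter $\gamma$. Include all membership queries of the true run. For each witness query with reply $(y,y')$, include $y\gamma^\omega$, $y'\gamma^\omega$, and the membership queries of the test on $(y,y')$. Label all these words according to $L$.

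On an $L$-consistent sample, a pair that passes the simulated test also passes the true test. Hence the reply "none" is reproduced. Any other true reply is among the pairs tried and passes, so it is the least one that passes. The claim follows by induction on the run. ◀

**Learning the residuals.** Suppose that $L$ has a DPA with at most $n$ states. By Proposition 1, one witness query decides whether $u^{-1}L\ne u'^{-1}L$. It asks for a lasso $w$ of size at most $3n^2$ such that exactly one of $uw$ and $u'w$ is in $L$.

A breadth-first search from $\epsilon$ therefore builds, at polynomial cost, the transition system $R$ of the residuals of $L$. It has at most $n$ vertices, and each vertex $r$ comes with an access word $u_r$ of length less than $n$.

## 4 Learning the Component Forest of an ω-Regular Language

Throughout this section, $L$ is recognized by a DPA $\mathcal A$ with at most $n$ states, all reachable. The algorithm knows $n$ and $\Gamma$. The automaton $\mathcal A$ is used only in the analysis.

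**Graphs and coverings.** A *graph* is a finite set of vertices with a partial deterministic transition function over $\Gamma$. We write $|G|$ for the number of vertices of $G$. A *path* is a nonempty sequence of consecutive edges. A *component* is a strongly connected graph with at least one edge. A component *of* a graph is any subgraph of this kind, not necessarily a maximal one.

A *morphism* $\varphi:H\to G$ maps vertices to vertices and preserves labelled edges. A path of $H$ is a *lift* of its image. The morphism is a *covering* if, for every vertex $h$, every edge leaving $\varphi(h)$ has a lift leaving $h$. A covering between components is onto.

Given a morphism $H\to G$, let $F(h)$ be the set of finite paths **of $G$** that have a lift in $H$ starting at $h$. For $z\in F(h)$, we write $h\cdot z$ for the last vertex of this lift.

Let $Y$ and $H$ have morphisms to $G$, and let $y\in Y$ and $h\in H$. We shall repeatedly use the following observation:

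$$\text{if }F(y)\not\subseteq F(h),\text{ then }F(y)\setminus F(h)\text{ contains a path of length at most }|Y||H|.\tag{1}$$

Indeed, the proper prefixes of a shortest such path, including the empty one, lead to distinct pairs of vertices.

▶ **Lemma 7.** *Let $Y$ be a component and $H$ a graph, both with morphisms to $G$, and let $y\in Y$. There is $p\in F(y)$ with $y\cdot p=y$ and $|p|\le|Y||H|^2+|Y|$ such that $F(y)\subseteq F(h\cdot p)$ for every $h\in H$ with $p\in F(h)$.*

**Proof.** We build $p$ in stages. We keep a vertex $y'$, initially $y$, and a set $Z$, initially the vertices of $H$ with the same image as $y$.

While some $h\in Z$ satisfies $F(y')\not\subseteq F(h)$, append a path $s\in F(y')\setminus F(h)$ given by (1). Replace $y'$ by $y'\cdot s$, and $Z$ by $\{h'\cdot s: h'\in Z,\ s\in F(h')\}$. The size of $Z$ decreases, so there are at most $|H|$ stages.

Now $F(y')\subseteq F(h)$ for all $h\in Z$. Append the image of a path of length at most $|Y|$ from $y'$ to $y$. Following a common path preserves the inclusions. ◀

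**Colours.** In a graph with priorities, a component has *colour* 1 if its least priority is even, and colour 0 otherwise. If two components of colour $c$ share a vertex, their union is a component of colour $c$. Hence the maximal components of colour $c$ are vertex-disjoint.

They can be computed in polynomial time. One with least priority $i$ is a maximal strongly connected subgraph among the edges of priority at least $i$.

**The forest.** Each node of the forest is a component $G$, equipped with a colour and a morphism $\rho:G\to R$. The roots are the maximal strongly connected subgraphs of $R$ that have an edge, and they are given colour 0. A child has the colour opposite to that of its parent. It has a morphism to its parent, and its morphism to $R$ is obtained by composition.

Let $\xi$ be an infinite path of $G$ that starts at $g$ and has label $w$. Its *value* is 1 if $u_{\rho(g)}w\in L$, and 0 otherwise. The value is unchanged by deleting a prefix of $\xi$ or by lifting $\xi$ to a child.

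Let $G$ have colour $c$. We say that a path $e$ *closes* a path $z$ if $ze$ is a closed path and $(ze)^\omega$ has value $1-c$. This can be checked with one membership query. Define

$$N_G=\{z:\text{ some path closes }z\}.$$

The children of $G$ will describe $N_G$. They are computed by Algorithm 1, in which

$$\mu=n^3+n,\qquad \ell=(n+2)\mu.$$

Each loop condition is evaluated by witness queries on the labels of the paths, with one query for each choice of their first vertices.

**Algorithm 1** The function CHILDREN$(G)$.

```
1  Con ← ∅
2  while there are paths z, e with |z| ≤ ℓ and |e| ≤ 2n such that
         e closes z and no path of Con closes z do
3      Con ← Con ∪ { e(ze)^j : 0 ≤ j < n }

   // below, "z ∈ N" is evaluated as "some path of Con closes z"
4  Children ← ∅
5  while there is w ∈ N with |w| ≤ μ such that
         w ∉ F(h) for all vertices h of the graphs in Children do
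6      while there are paths p, s with |p|, |s| ≤ μ such that
             pw ∈ N, ws ∈ N and pws ∉ N do
7          w ← pw
8      add RESIDUALS(w) to Children
9  return Children
```

The function RESIDUALS$(w)$ is a breadth-first search from $w$, whose vertices are represented by paths in $N$. The $\sigma$-successor of $z$ is $z$ extended by the edge labelled $\sigma$, provided that this extension is in $N$. Two paths $z,z'$ are identified unless a witness query finds $s$, with $|s|\le n^2$, such that exactly one of $zs$ and $z's$ is in $N$. The morphism to $G$ sends a path to its last vertex.

The procedure FOREST$(n)$ builds $R$ and applies CHILDREN recursively from the roots.

▶ **Example 8.** Let $L\subseteq\{a,b\}^\omega$ consist of the words with infinitely many factors $aa$. Then $R$ has one vertex and is the only root. Every path can be closed into an accepting loop, so the root has a copy $G$ of itself as its child, of colour 1.

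The set $N_G$ consists of the paths without $aa$. The child of $G$ has colour 0 and is the two-vertex graph that forbids $aa$. It has no accepting loop, so it is a leaf.

**Correctness.** There is a canonical morphism from $\mathcal A$ to $R$. We say that a node $G$ is *covered by* a component $X$ of $\mathcal A$ if there is a covering $X\to G$ that commutes with the morphisms to $R$. In that case, an infinite path of $G$ has value 1 iff any, and hence every, lift of it to $X$ satisfies the parity condition.

In Lemmas 9 to 12, we fix a node $G$ of colour $c$, covered by $X$. Let $Y$ be the disjoint union of the maximal components of $X$ of colour $1-c$. For $y\in Y$, the notations $F(y)$ and $y\cdot z$ refer to lifts that use only edges of $Y$.

▶ **Lemma 9.** *We have $N_G=\bigcup_{y\in Y}F(y)$. Every path of $N_G$ is closed by a path of length at most $2n$.*

**Proof.** Let $z\in F(y)$. Extend its lift, within the same maximal component, by a path that visits an edge of least priority and returns to $y$. At most $2n$ edges are needed. The image of this extension closes $z$.

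Conversely, suppose that $e$ closes $z$. Lifting $ze$ to $X$ defines a total function on the nonempty set of vertices above the first vertex of $z$. This function has a periodic point $x$, of period $j\le n$. The lift of $(ze)^j$ from $x$ is closed. Its edges form a component of colour $1-c$, since $(ze)^\omega$ has that value. This component is contained in $Y$, so $z\in F(x)$. ◀

The next lemma removes the existential quantifier from the definition of $N_G$. This is what allows the negative condition $pws\notin N$ to appear inside a witness query.

▶ **Lemma 10.** *The loop at line 2 is executed at most $n^3|\Gamma|$ times. Afterwards, a path of length at most $\ell$ belongs to $N_G$ iff some path of Con closes it.*

**Proof.** Say that a path of $G$ *realizes* $(x',i,x)$ if it has a lift in $X$ from $x'$ to $x$ with least priority $i$. Since $\mathcal A$ has at most $n|\Gamma|$ transitions, there are at most $n^3|\Gamma|$ such triples. We show that each iteration makes *Con* realize a new one.

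Let $(z,e)$ be the pair found. As in Lemma 9, some $(ze)^j$ with $1\le j\le n$ has a closed lift from a vertex $x$. Let $x'$ be the vertex reached on this lift after the first $z$. The path $e(ze)^{j-1}$ is added to *Con*, and it realizes $(x',i,x)$ for some $i$.

Suppose that an earlier path $e'\in\mathit{Con}$ realized the same triple. Then $ze'$ would have a closed lift from $x$, with the same least priority as the lift of $(ze)^j$. So $(ze')^\omega$ and $(ze)^\omega$ would have the same value, and $e'$ would close $z$. This contradicts the loop condition.

The second statement follows from the exit condition and the bound $2n$ of Lemma 9. ◀

All paths in *Con* have length at most $n(\ell+2n)$. The bounds below show that every path tested for membership in $N$ has length at most $\ell$. These tests therefore decide membership in $N_G$.

▶ **Lemma 11.** *The loop at line 6 is executed fewer than $n$ times for each path found at line 5. When it ends, $|w|\le n\mu$, and there is $y_0\in Y$ such that $w\in F(y_0)$ and*

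$$\{s: ws\in N_G\}=F(y_0\cdot w).$$

**Proof.** Let $I(w)=\{y\cdot w: y\in Y,\ w\in F(y)\}$. By Lemma 9, $ws\in N_G$ iff $s\in F(y)$ for some $y\in I(w)$. We always have $I(pw)\subseteq I(w)$. If $p$ and $s$ satisfy the loop condition, then $I(pw)$ is nonempty and the inclusion is strict.

By induction, there are fewer than $n$ iterations, $|w|\le n\mu$ throughout, and the tested paths have length at most $(n+2)\mu=\ell$.

Consider the final $w$. Among the vertices $y$ with $w\in F(y)$, choose $y_0$ such that $F(y_0)$ is maximal for inclusion. Apply Lemma 7 to $y_0$ and its maximal component, with the whole graph $Y$ in the role of $H$. We obtain a path $p$ with $|p|\le\mu$ and $y_0\cdot p=y_0$, such that $F(y_0)\subseteq F(y)$ for all $y\in I(p)$. By maximality, these inclusions are equalities. Hence $pw\in N_G$, and for every path $s$,

$$pws\in N_G\iff ws\in F(y_0)\iff s\in F(y_0\cdot w).$$

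Suppose that some $y\in I(w)$ has $F(y)\not\subseteq F(y_0\cdot w)$. By (1), the difference contains a path $s$ with $|s|\le n^2\le\mu$. Then $ws\in N_G$ and $pws\notin N_G$, so the loop would not have ended. Thus $F(y)\subseteq F(y_0\cdot w)$ for all $y\in I(w)$. Since $y_0\cdot w\in I(w)$, the claimed equality follows. ◀

▶ **Lemma 12.** *CHILDREN$(G)$ has cost polynomial in $n$ and $|\Gamma|$. The children are covered by distinct maximal components of $X$ of colour $1-c$. Moreover, $N_G=\bigcup_hF(h)$, where $h$ ranges over the vertices of the children.*

**Proof.** Consider an iteration of the loop at line 5. Let $y_0$ be given by Lemma 11, and let $Y_0$ be its maximal component. For a path $z\in N_G$ that extends $w$ or equals it, we have

$$\{s:zs\in N_G\}=F(y_0\cdot z).$$

By (1), RESIDUALS identifies $z$ and $z'$ iff $F(y_0\cdot z)=F(y_0\cdot z')$. It therefore finds at most $n$ vertices, and tests paths of length at most $n\mu+n+n^2\le\ell$.

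As $Y_0$ is strongly connected, the result is the quotient of $Y_0$ by equality of the sets $F(y)$. The set $F(y)$ determines the image of $y$ in $G$, the letters available at $y$, and the corresponding sets at its successors. So the quotient map is a covering that preserves $F$, and the new child is covered by $Y_0$.

The path found at line 5 is a suffix of the final $w$, so it has a lift in $Y_0$. It has no lift in an earlier child, and hence none in the component associated with that child. Thus $Y_0$ has not been used before. It follows that there are at most $n$ iterations, and that the children have at most $n$ vertices in total. Together with Lemmas 10 and 11, this bounds the cost.

The inclusion $\bigcup_hF(h)\subseteq N_G$ follows from Lemma 9. For the converse, let $y\in Y$. Apply Lemma 7 to $y$ and its maximal component, with $H$ the disjoint union of the children. The resulting path $p$ is in $N_G$ and has length at most $\mu$. Since the loop at line 5 has ended, $p\in F(h)$ for some $h\in H$. Therefore $F(y)\subseteq F(h\cdot p)$, and Lemma 9 concludes. ◀

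▶ **Theorem 13.** *If $L$ has a DPA with at most $n$ states, then FOREST$(n)$ has cost polynomial in $n$ and $|\Gamma|$. For every node $G$, the set $N_G$ is the union of the sets $F(h)$ over the vertices $h$ of the children of $G$.*

**Proof.** Let $G$ be a root. Restrict $\mathcal A$ to the states and transitions that are mapped into $G$, and take a bottom strongly connected component of this restriction. Every edge of $G$ lifts at each of its states with the appropriate image, so it covers $G$. Different roots are covered by vertex-disjoint components.

By Lemma 12 and induction, the nodes of any given depth are covered by vertex-disjoint components of $\mathcal A$. They thus have at most $n$ vertices in total.

A node other than a root is covered by a component of its own colour. Its children are covered by subcomponents of the opposite colour, whose least priorities are therefore strictly larger. Hence there are at most $n|\Gamma|+1$ levels. Lemma 12 applies at each node and gives both claims. ◀

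## 5 Identification in the Limit of ω-Regular Languages and Data Languages

We first show that the forest decides equivalence with $L$, without any further query.

**Checking an automaton against the forest.** Let $\mathcal B$ be a DPA. Let $U$ be the set of pairs $(q,r)$ such that some finite word leads $\mathcal B$ to $q$ and $R$ to $r$.

For a node $G$, let $\mathcal B\times G$ be the product graph on the pairs $(q,g)$ with $(q,\rho(g))\in U$. It inherits the priorities of $\mathcal B$, and its projection to $G$ is a surjective covering.

▶ **Definition 14.** The DPA $\mathcal B$ *fits* the forest if the following conditions hold.

- **(F1)** If $(q,r)$ and $(q',r)$ are in $U$, then $\mathcal B$ accepts the same words from $q$ and from $q'$.
- **(F2)** Let $G$ be a node of colour $c$, and let $Y$ be a maximal component of $\mathcal B\times G$ of colour $1-c$. For each $y\in Y$, some vertex $h$ of a child of $G$ satisfies $F(y)\subseteq F(h)$, where $F(y)$ is computed in $Y$.

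Both conditions are decidable in polynomial time, the first by Proposition 1 and the second by reachability in products of two graphs.

▶ **Proposition 15.** *Suppose that $L$ has a DPA with at most $n$ states. A DPA $\mathcal B$, of any size, fits the output of FOREST$(n)$ iff $L(\mathcal B)=L$.*

**Proof.** ($\Leftarrow$) Condition (F1) holds because the vertices of $R$ are the residuals of $L$.

Let $G$, $Y$ and $y$ be as in (F2). Any finite path of $Y$ extends to a closed path of $Y$ through an edge of least priority, so $F(y)\subseteq N_G$. Apply Lemma 7 to $y$, with $H$ the disjoint union of the children of $G$. By Theorem 13, the resulting path $p$ belongs to some $F(h)$. Hence $F(y)\subseteq F(h\cdot p)$.

($\Rightarrow$) Let $\xi$ be an infinite path of a node $G$ of colour $c$, starting at $g$. Define its *$\mathcal B$-value* as 1 if $\mathcal B$ accepts its label from a state $q$ with $(q,\rho(g))\in U$, and as 0 otherwise. By (F1), the choice of $q$ does not matter. The $\mathcal B$-value is unchanged by deleting a prefix or by lifting to a child.

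Suppose that $\xi$ has $\mathcal B$-value $1-c$. A lift of $\xi$ to $\mathcal B\times G$ eventually stays in a maximal component of colour $1-c$. So, for some vertex $y$ of this component, all finite prefixes of some suffix of $\xi$ lie in $F(y)$. By (F2) and determinism, this suffix lifts to a child of $G$.

The target automaton $\mathcal A$ fits the forest by the first part of the proof. The same conclusion therefore holds if $\xi$ has value $1-c$.

We now show, by induction from the leaves, that values and $\mathcal B$-values agree in every node. If both equal $c$, there is nothing to prove. Otherwise a suffix of $\xi$ lifts to a child, where they agree by induction.

Finally, the path of any infinite word in $R$ has a suffix in a root. So $\mathcal B$ accepts the word iff it belongs to $L$. ◀

**Finite alphabets.** We can now prove the first main result.

▶ **Theorem 16.** *There is a polynomial-time learner that returns a DPA consistent with its input sample and has the following property. If a smallest DPA for $L\subseteq\Gamma^\omega$ has $n$ states, then $L$ has a characteristic sample of size $(n|\Gamma|)^{O(1)}$, on which the learner returns a DPA with $n$ states.*

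**Proof.** Fix a standard coding of automata by words over $\Gamma$. The procedure LEARN$(j)$ runs FOREST$(j)$. It then asks one witness query for the code of a DPA with at most $j$ states that fits the forest, and returns this DPA.

If $L$ has a DPA with at most $j$ states, then by Theorem 13 and Proposition 15 the procedure returns a DPA for $L$, at a cost bounded by a fixed polynomial in $j$ and $|\Gamma|$. We stop every run at this bound. A run that exceeds the bound, or fails in any other way, returns nothing.

On a sample $S$, the learner simulates LEARN$(j)$ for $j=1,\dots,\|S\|$. It returns the first output that is consistent with $S$, and uses Proposition 5 if there is none. This takes polynomial time.

The characteristic sample is the union of the following, labelled according to $L$:

- the samples given by Lemma 6 for LEARN$(1),\dots,$ LEARN$(n)$;
- for each $j<n$ such that the true run of LEARN$(j)$ returns an automaton, a lasso of size at most $3n^2$ on which this automaton is wrong;
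- $n$ distinct lassos of size $O(n)$, which ensure that $\|S\|\ge n$.

The lassos of the second item exist by minimality of $n$ and Proposition 1.

On any $L$-consistent superset, the first $n$ simulations coincide with the true runs. The outputs for $j<n$ are rejected, and the output of LEARN$(n)$ is returned. ◀

**From data to recency ranks.** Restricting a DPRA to $m$ data values gives a DPA with about $nm^k$ states. The last appearance record policy allows a smaller one, based on move-to-front coding [6].

Let $\Gamma_m=\Sigma\times[m]$. To decode a word over $\Gamma_m$, keep a list that is initially $1,2,\dots,m$. On the letter $(\sigma,j)$, let $d$ be the $j$-th entry of the list, output $(\sigma,d)$, and move $d$ to the end. This defines a bijection $\mathrm{dec}_m$ from $\Gamma_m^\omega$ to the data words with data in $[m]$. Both it and its inverse are computed letter by letter.

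▶ **Lemma 17.**

1. *The map $\mathrm{dec}_m$ sends a lasso of size $s$ to a lasso of size at most $2^ms$. Its inverse sends a lasso of size $s$ to a lasso of size at most $2s$.*
2. *From a DPRA $\mathcal A$ with $n$ states, one can compute a DPA $\mathcal A[m]$ for $\mathrm{dec}_m^{-1}(L(\mathcal A))$ with at most $n2^m$ states, in time polynomial in $2^m$ and the size of $\mathcal A$.*
3. *If $\mathcal A$ and $\mathcal B$ have $k$ and $k'$ registers and $m>k+k'$, then they are equivalent iff $\mathcal A[m]$ and $\mathcal B[m]$ are.*

**Proof.** (1) A word $v$ over $\Gamma_m$ permutes the positions of the list, independently of its contents. The order of this permutation is at most the product of its cycle lengths, hence at most $2^m$. After that many copies of $v$, the list repeats.

Conversely, once a finite data word $v$ has been encoded, its data form the end of the list, in their order of last appearance. Encoding another copy of $v$ leads to the same list.

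(2) The memory of $\mathcal A$ is always a subsequence of the list. Indeed, reading $d$ removes $d$ from both if present and appends it to both, and the automaton then only deletes entries. Take as states the pairs $(q,J)$, where $J\subseteq[m]$ is the set of list positions of the stored data. The pair $(q,J)$ and the letter $(\sigma,j)$ determine the transition of $\mathcal A$ and the next pair.

(3) This is the usual finite-domain argument [17]. Given a data word $w$, we construct a word $w'$ with data in $[m]$ on which both automata take the same transitions as on $w$. We maintain an injection into $[m]$, defined on the data currently stored by either automaton, that maps the two memories on $w$ to those on $w'$.

If the next datum is in the domain of the injection, we use its image. Otherwise we use a value outside the range, which exists since $m>k+k'$. We then extend the injection accordingly and restrict it to the data still stored. If the automata disagree on $w$, they disagree on $w'$. The other direction follows from (2). ◀

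▶ **Theorem 18.** *There is a polynomial-time learner for DPRA such that every language recognized with $n$ states and $k$ registers over $\Sigma$ has a characteristic sample of size $(n|\Sigma|2^k)^{O(1)}$.*

*For each fixed $K$, there is also a polynomial-time learner that has this property for all $k\le K$ and always returns a DPRA consistent with its input. On samples that are not characteristic, this DPRA may have more than $K$ registers.*

**Proof.** Define the *weight* of a pair $(n,k)$ as $n4^{k+1}$. Order pairs by weight, breaking ties by $k$. At most $W$ pairs have weight at most $W$.

The procedure LEARN$(n,k)$ sets $m=2k+2$ and runs FOREST$(n2^m)$ on the language $\mathrm{dec}_m^{-1}(L)$. It then asks for the code of a DPRA $\mathcal B$, with at most $n$ states and $k$ registers, such that $\mathcal B[m]$ fits the forest.

If $L$ has such a DPRA, then Theorem 13, Proposition 15 and Lemma 17 show that the output recognizes $L$. The cost is bounded by a fixed polynomial in $|\Sigma|$ and the weight. As before, we stop all runs at this bound.

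To simulate the procedure on a sample $S$ of data words, keep the words with data in $[m]$ and encode them over $\Gamma_m$. The learner simulates LEARN on all pairs of weight at most $\|S\|$, in order. It returns the first output $\mathcal B$ that is correct on all words of $S$ with data in $[M]$, where $M=\lfloor\log_2\|S\|\rfloor$. This check takes polynomial time, using $\mathcal B[M]$. If there is no such output, the learner uses Proposition 5.

Now let $L$ be recognized by $\mathcal A$, with $n$ states and $k$ registers, and let $W$ be the weight of $(n,k)$. Consider a pair $(n',k')$ that precedes $(n,k)$ and whose true run returns a wrong automaton $\mathcal B$. Put $m'=k+k'+1$. Then $2^{m'}\le W$, and the numbers of states of $\mathcal A[m']$ and $\mathcal B[m']$ have product at most $nn'4^{m'}\le W^2$. By Lemma 17 and Proposition 1, $\mathcal B$ is wrong on a lasso of size at most $3W^3$ with data in $[m']$.

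The characteristic sample consists of:

- one such lasso for each of these pairs;
- the decoded samples of Lemma 6 for all pairs up to and including $(n,k)$;
- $W$ distinct lassos of size $O(W)$ with data in $\{1,2\}$.

Its size is polynomial in $W$ and $|\Sigma|$. On any $L$-consistent superset $S$ we have $\|S\|\ge W$, and hence $M\ge m'$ for each $m'$ above. All simulations up to $(n,k)$ coincide with the true runs, and all their wrong outputs are rejected. The learner returns the first correct output, which does not depend on $S$.

For fixed $K$, use only the pairs with $k\le K$, and check each output against all of $S$. On a lasso of $S$, an automaton with $n'$ states and at most $K$ registers has at most $n'(\|S\|+1)^K$ configurations. So this check also takes polynomial time. ◀

## 6 An Exponential Lower Bound in the Number of Registers

On finite words, inequivalent DRA configurations are separated by short words [3, Theorem 18]. This does not bound the length of a word accepted by two DRA at once. We first make such words long, and then turn them into separating lassos. The idea of storing bits in the relation between two memories also appears in the hardness proof for inclusion in [20].

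▶ **Lemma 19.** *For every $r\ge2$, there are DRA $\mathcal A_r$ and $\mathcal B_r$, with $O(r)$ states and at most $2r$ registers, such that $L(\mathcal A_r)\cap L(\mathcal B_r)$ is nonempty and contains only words of length at least $2^r$.*

**Proof.** A *cell* is a word $xxy$, of value 0, or $xyy$, of value 1, where $x\ne y$. Its *key* is the repeated datum. Both automata read words of the form

$$c_1\cdots c_r\; d_1c_{r+1}\; d_2c_{r+2}\cdots d_tc_{r+t},$$

where the $c_j$ are cells and the $d_j$ are data. Each automaton blocks if a cell uses a datum that was in its memory at the start of the cell.

The automaton $\mathcal B_r$ keeps a queue of keys. It checks that $d_j$ is its oldest stored datum and deletes it. It accepts at the end of any cell from $c_r$ on. It needs $O(r)$ states and $r+1$ registers.

The automaton $\mathcal A_r$ keeps both data of each cell, in the order $x,y$. It checks that $d_j$ is one of its two oldest data and deletes both. We say that it *reads* the bit 0 if $d_j$ is the older one, and the bit 1 otherwise.

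It requires $c_1,\dots,c_r$ to have value 0, and groups the subsequent factors $d_jc_{r+j}$ into rounds of $r$. Using a carry bit, it checks that the number written in the cells of a round is the number read plus one, modulo $2^r$, with the least significant bit first. It accepts at the end of a round in which it has read only ones. It needs $O(r)$ states and $2r$ registers.

In a word accepted by both automata, $d_j$ is the key of $c_j$. So the bit read at $d_j$ is the value of $c_j$, and round $i$ reads $i-1$ modulo $2^r$. Acceptance thus requires at least $2^r$ rounds. A common word with $2^r$ rounds is obtained by using new data in every cell. ◀

A DRA with $n$ states and a nonempty language accepts a word of length at most $n$ [3, Lemma 17]. Hence every DRA for $L(\mathcal A_r)\cap L(\mathcal B_r)$ has at least $2^r$ states. This proves the conjecture of [3, footnote 4].

▶ **Theorem 20.** *Let $|\Sigma|=2$ and $r\ge2$. For every learner, whatever its running time, some co-Büchi DPRA with $O(r)$ states and at most $2r$ registers recognizes a language that has no characteristic sample of size less than $2^r$.*

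**Proof.** Let $\Sigma=\{a,\#\}$. The letters labelled $\#$ cut a word into finite *blocks*, which we read as words over $\mathcal D$. An infinite final part without $\#$ is not a block. Define:

- $L_1$: only finitely many blocks are in $L(\mathcal B_r)$;
- $L_2$: the word is in $L_1$, or all but finitely many blocks are in $L(\mathcal A_r)$.

An automaton for $L_1$ runs $\mathcal B_r$ on each block, and emits priority 1 when a block ends and is accepted. All other transitions have priority 2. The memory is emptied at each $\#$, and a simulation that has no transition waits for the next $\#$.

An automaton for $L_2$ has two modes. In the first, it runs $\mathcal B_r$ and switches mode after an accepted block. In the second, it runs $\mathcal A_r$ and switches mode after a rejected block. Switches have priority 1, and all other transitions have priority 2.

If a word is in $L_2$, one kind of switch occurs finitely often, and so both kinds do. Conversely, a run that eventually stays in one mode shows that the word is in $L_2$. Both automata have $O(r)$ states and at most $2r$ registers.

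We have $L_1\subsetneq L_2$, as shown by repeating a block of $L(\mathcal A_r)\cap L(\mathcal B_r)$. Every lasso $uv^\omega\in L_2\setminus L_1$ has infinitely many blocks in this intersection. Then $v$ contains a letter labelled $\#$, so all but finitely many blocks are shorter than $v$. Lemma 19 gives $|v|>2^r$.

We conclude by the argument of [13]. Suppose that both languages had characteristic samples of size less than $2^r$. Neither sample would contain a word of $L_2\setminus L_1$, so their union would be consistent with both languages. On this union, the learner would have to return an automaton recognizing both, which is impossible. ◀

## 7 Future work

Our characteristic samples contain least witnesses and the code of an automaton. It would be useful to know whether some polynomial-time learner for DPA has characteristic samples that can be computed in polynomial time from the target, if minimality of the output is not required. We have also made no attempt to optimize the degrees of the polynomials.

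Theorem 20 bounds the length of the examples, and not their number. It leaves open whether a polynomial-time learner for DPRA can work from a number of examples polynomial in both $n$ and $k$. A further step is to combine these learners with realizability checks, as [4] does for finite alphabets.

## A Automata Consistent with a Sample

**Proof of Proposition 5.** The construction for finite alphabets appears in [2]. Let $t=\|S\|+\|S\|^2$. Reading two lassos of $S$ in parallel gives an ultimately periodic sequence of pairs of letters. Every pair that occurs in this sequence already occurs in its first $t$ positions.

The set of these pairs determines whether the two words are equal. For data words, it also determines whether they are equal up to a permutation of $\mathcal D$: the labels must agree, and the pairs of data must form a partial bijection. So the prefixes of length $t$ already separate the positive words from the negative ones, even up to permutation.

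Over a finite alphabet, take the tree of the prefixes of length at most $t$ of the positive words. Its leaves lead to an accepting sink, and all missing transitions lead to a rejecting sink.

For data words, take as states the classes of these prefixes under permutations of $\mathcal D$, and store all distinct data read so far. The class of a prefix, the next label and the position of the next datum in the memory determine the class of the extended prefix. Add the two sinks as before, emptying the memory on entering them.

Both automata are computable in polynomial time and are consistent with $S$. ◀
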